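\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\tilde e}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Loss Functions Is Hard with One Validation Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of choosing a linear training loss whose minimizer has the least validation error. Streeter (2019) showed that this problem is NP-hard even when the models form the unit cube, the features are the coordinates, and the error is convex. That proof encodes a general 0/1 integer program in an extended-valued function. We give a direct five-sentence proof in which the error is the squared residual of a linear predictor on one example. With a hinge loss in place of the square, the same argument gives strong NP-hardness from Cook's theorem alone.
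\end{abstract}

\section{Introduction}

A training loss is often a weighted sum of several terms, with weights chosen so that the trained model does well on held-out data. In practice the weights are found by search. If training is easy and the validation error is convex, can the best weights be computed efficiently?

Streeter \cite[Theorem~1]{streeter} showed that they cannot, unless $\mathrm{P}=\mathrm{NP}$. This hardness theorem motivates the LearnLoss algorithm of the same paper, which optimizes the weights over a finite sample of models.

In this note we give a simpler proof of the hardness theorem. The original proof is already short, and our ingredients are classical. The simplification is that a single squared residual can replace the entire integer programming construction.

\subsection{Problem Statement}\label{sec:problem}

We use the setting of \cite{streeter}. There is a set $\Theta\subseteq\reals^n$ of models, a feature map $\phi:\Theta\to\reals^k$, and a set $\F\subseteq\reals^k$ of allowed weights. The test error is $e:\Theta\to\reals_{\ge0}$, and the validation error $\ve$ is an estimate of it. The problem is
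\begin{equation}\label{eq:bilevel}
  \min_{\lambda\in\F}\ e(\hat\theta(\lambda)),
  \qquad\text{where}\qquad
  \hat\theta(\lambda)\in\argmin_{\theta\in\Theta}\ \lambda\cdot\phi(\theta).
\end{equation}
The hardness theorem concerns what we call the \emph{cube case}:
\[
  \Theta=[0,1]^n,\qquad \F=\reals^n,\qquad \phi(\theta)=\theta,\qquad e=\ve\ \text{ convex}.
\]
As in the proof in \cite{streeter}, ties in training are resolved at a vertex, so that $\hat\theta(\lambda)\in\{0,1\}^n$. Any rule for choosing that vertex is allowed.

We show that it is hard to decide whether the optimum of \eqref{eq:bilevel} is zero. Finding an optimal $\lambda$ is then hard as well, for any polynomial-time tie rule, because one training run and one evaluation of $e$ turn such a $\lambda$ into the optimal value.

\subsection{Summary of Results}

Our main result is a direct proof of the hardness theorem, with no added hypothesis:
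\begin{itemize}
\item The cube case is NP-hard, already for squared error on one example (Theorem~\ref{thm:main}).
\end{itemize}
The main proof uses nothing that follows it. By changing the error function we also obtain:
\begin{itemize}
\item Hardness does not depend on large numbers in the input (Theorem~\ref{thm:strong}).
\item Hardness persists if tied coordinates stay at their initial values, as they do in projected gradient descent (Theorem~\ref{thm:init}).
\end{itemize}
Appendix~\ref{app} makes a separate observation about the recovery guarantee for LearnLoss. We do not revisit the results of \cite{streeter} on finite sets of models.

\section{What Makes a Loss Function Hard to Learn?}

In the cube case, training splits into $n$ linear problems on an interval, and minimizing $e$ over $\Theta$ is a convex problem. The difficulty is that the model preferred by $e$ may be fractional, whereas training returns a vertex.

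Some convention about ties is therefore necessary in any proof. At $\lambda=0$, every model minimizes the training loss. If ties were resolved in favor of the least validation error, then $\lambda=0$ would always be optimal.

With ties resolved at vertices, we need only a convex function for which it is hard to tell whether the zero set contains a vertex. A zero set consisting of one hyperplane is enough.

\section{Hardness of Learning Linear Loss Functions}

In \textsc{Subset Sum} we are given $a\in\mathbb{Z}^n$ and $b\in\mathbb{Z}$ in binary, and must decide whether $a\cdot x=b$ has a solution $x\in\{0,1\}^n$. This problem is NP-complete (\cite{karp}, where it is called \textsc{Knapsack}).

\begin{theorem}\label{thm:main}
Problem \eqref{eq:bilevel} is NP-hard in the cube case, even if $e$ is the squared error of a linear predictor on one example.
\end{theorem}

\begin{proof}
Given a \textsc{Subset Sum} instance $(a,b)$, take the convex function
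\[
  e(\theta)=\ve(\theta)=(a\cdot\theta-b)^2 .
\]
If some $\lambda$ achieves error $0$, then the vertex $\hat\theta(\lambda)$ solves the instance. Conversely, given a solution $x$, set $\lambda_i=1-2x_i$. Each term $\lambda_i\theta_i$ is minimized over $[0,1]$ only at $\theta_i=x_i$, so $\hat\theta(\lambda)=x$ and the error is $0$. Thus the optimum of \eqref{eq:bilevel} is $0$ exactly when the instance has a solution.
\end{proof}

The reduction copies its input unchanged: $a$ is the validation example and $b$ is its label. The optimum is either $0$ or at least $1$, so approximating it within any multiplicative factor is also NP-hard.

\textsc{Subset Sum} needs large numbers to be hard, whereas the 0/1 integer programs used in \cite{streeter} do not. Strong NP-hardness is not part of the statement in \cite{streeter}, but our argument gives it too. For this we use only Cook's theorem, that satisfiability of CNF formulas is NP-complete \cite{cook,karp}.

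\begin{theorem}\label{thm:strong}
Problem \eqref{eq:bilevel} is strongly NP-hard in the cube case, even if $e$ is a sum of hinge losses.
\end{theorem}

\begin{proof}
Given a CNF formula, assign the value $\theta_i$ to the literal $x_i$ and $1-\theta_i$ to its negation. Let $s_C(\theta)$ be the sum of the values in clause $C$, and take the convex function
\[
  e(\theta)=\ve(\theta)=\sum_C\max\{0,\,1-s_C(\theta)\}.
\]
Its coefficients are integers no larger in magnitude than the length of the formula. At a vertex, it counts the violated clauses. Hence any $\lambda$ with error $0$ yields a satisfying assignment $\hat\theta(\lambda)$. Conversely, a satisfying assignment $x$ yields error $0$ at $\lambda_i=1-2x_i$, as before.
\end{proof}

\subsection{Breaking Ties Differently}

The proof of Theorem~\ref{thm:main} also covers the pessimistic convention, in which $\lambda$ is charged the largest error among its minimizers. The minimizers always include a vertex, so a charge of $0$ yields a solution. In the other direction, the weights $1-2x_i$ create no ties.

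Projected gradient descent follows another rule: if $\lambda_i=0$, then coordinate $i$ never leaves its initial value $t_i$. The trained model can then be fractional, a possibility not treated in \cite{streeter}.

\begin{theorem}\label{thm:init}
For each $n$, fix a rational point $t\in[0,1]^n$, computable in time polynomial in $n$. The cube case remains NP-hard if ties are resolved by setting $\hat\theta(\lambda)_i=t_i$ whenever $\lambda_i=0$.
\end{theorem}

\begin{proof}
Write $y_i=\theta_i/t_i$ if $t_i>0$, and $y_i=\theta_i$ otherwise. As $\lambda_i$ varies, the trained value of $y_i$ takes both values $0$ and $1$, and any other value it takes exceeds $1$. Given a \textsc{Subset Sum} instance $(a,b)$, take the convex function
\[
  e(\theta)=\ve(\theta)=(a\cdot y-b)^2+\sum_i\max\{0,\,y_i-1\}.
\]
A trained model has error $0$ exactly when $y\in\{0,1\}^n$ and $a\cdot y=b$. Every $y\in\{0,1\}^n$ arises from some $\lambda$, because the coordinates are trained independently. So the optimum is $0$ exactly when the instance has a solution.
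\end{proof}

\section{Related Work}

The closest work is \cite{streeter}, to which we owe the theorem and the observation that the signs of $\lambda$ select a vertex. That proof first shows that \eqref{eq:bilevel} is equivalent to minimizing an arbitrary convex function over $\{0,1\}^n$. It then encodes a 0/1 integer program $(c,A,b)$ as $c\cdot x$ plus an indicator that is $0$ where $Ax\le b$ and $+\infty$ elsewhere, and argues that this function is convex and preserves the optimum. Our proof of Theorem~\ref{thm:main} needs no intermediate optimization problem, objective vector, system of inequalities, or extended-valued convexity. Our error function is also finite and nonnegative, as \S\ref{sec:problem} requires, while the original one can be infinite or negative. Finally, it is smooth, so the hardness applies in the setting where LearnLoss uses validation gradients.

Both of our encodings are well known in other contexts. Squaring a linear equation is the usual way to write a partition problem as binary quadratic minimization; see, for example, Lucas \cite{lucas}. The inequalities $s_C\ge1$ are those of Karp's reduction from satisfiability to integer programming \cite{karp}. Their hinge form corresponds to the relaxation of Goemans and Williamson \cite{gw}, which was developed as a learning framework by Bach et al.\ \cite{bach}.

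Other hardness results for bilevel problems concern different settings. Bolte et al.\ \cite{bolte} prove $\Sigma_2^p$-hardness for polynomial bilevel programs. Sugishita and Carvalho \cite{sc} prove NP-completeness for bilevel linear programs with one upper-level variable. More recently, Sharma \cite{sharma} shows that deciding whether a single Lasso penalty in a given interval attains zero squared validation error is NP-complete. Like ours, that reduction tests a partition equation with a validation residual. Because it has only one weight to tune, it relies on an exponentially long regularization path, and it does not address the cube case.

\section{Conclusions}

Choosing an optimal linear loss on the cube contains \textsc{Subset Sum} as the case of one validation example. This observation (\emph{i}) proves the hardness theorem of \cite{streeter} in a few lines, and (\emph{ii}) shows that the theorem holds for ordinary squared error.

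\appendix

\section{Proof of the Recovery Guarantee}\label{app}

Theorem~4 of \cite{streeter} complements the hardness result: LearnLoss recovers a loss that matches the validation error exactly, when one exists and a rank condition holds. That condition needs a correction, after which the proof is short.

Consider $m$ models with features $\phi_i\in\reals^k$, errors $\ve_1\le\dots\le\ve_m$, feature Jacobians $J_i\in\reals^{n\times k}$, and error gradients $g_i\in\reals^n$. LearnLoss first minimizes
\[
  \sum_i(\lambda\cdot\phi_i-\alpha\ve_i)^2+\epsilon\sum_i\|J_i\lambda-\alpha g_i\|_2^2
\]
over $\lambda\in\F$ and $\alpha\in\reals_+$, subject to $\lambda\cdot\phi_1\le\lambda\cdot\phi_i$ for all $i$. If this program is feasible, it returns the resulting $\lambda$. Take $\epsilon>0$, and let $M$ be the matrix with $k+1$ columns obtained by stacking the rows $(\phi_i,\ve_i)$ and the blocks $(J_i\ \ g_i)$. If gradients are not used, omit $J_i$ and $g_i$ throughout.

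Suppose that $\lambda^*\in\F$ and $\alpha^*>0$ satisfy $\lambda^*\cdot\phi_i=\alpha^*\ve_i$ and $J_i\lambda^*=\alpha^*g_i$ for all $i$. This is the exact-match assumption as it is used in the proof in \cite{streeter}. The nonzero vector $(\lambda^*,-\alpha^*)$ then lies in $\ker M$. Consequently the condition stated there, that $M$ have $k+1$ independent rows, cannot hold. The appropriate rank is $k$.

\begin{theorem}
Under the exact-match assumption, if $M$ has rank $k$, then LearnLoss returns a scalar multiple of $\lambda^*$. If in addition $\F$ fixes some coordinate at a nonzero value, it returns $\lambda^*$.
\end{theorem}

\begin{proof}
The pair $(\lambda^*,\alpha^*)$ is feasible and has cost $0$, so every minimizer $(\lambda,\alpha)$ has cost $0$. Hence $(\lambda,-\alpha)$ lies in $\ker M$, which is the line spanned by $(\lambda^*,-\alpha^*)$. A fixed nonzero coordinate forces the multiple to be $1$.
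\end{proof}

\end{document}
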